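# The computationally sufficient order for the magnetic fields of Ising models

Claude

*Autonomous unpublished manuscript*

## Abstract

The couplings of an Ising model of bounded $\ell_1$ width can be learned to any fixed accuracy, in polynomial time, from moments of bounded order. The known guarantee for the magnetic fields also requires a bound on the degree. We show that this difference is unavoidable. For every width $\gamma>1$, unless $\mathsf{NP}=\mathsf{RP}$, no fixed order of moments lets a polynomial-time learner find even the sign of a field of magnitude above $1/4$. This holds at every inverse-polynomial precision of the moments, and even when the graph is known. We also determine the order that is needed, including its leading constant. It is $(\frac14+o(1))\log\Delta/\log\log\Delta$ for maximum degree $\Delta$, and $(\frac14+o(1))\log p/\log\log p$ for general models on $p$ spins. The matching algorithm replaces the Taylor polynomial in interaction screening by a Padé polynomial, and uses one eighth of the order required previously. The same arguments give the optimal leading constants for learning the couplings and the structure.

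## 1 Introduction

How much of a system must be observed at once for its parameters to be efficiently computable? For Ising models, full samples are enough [4, 5, 6], while the sufficient statistics are not [2, 3]. Jayakumar, Shukla, Vuffray, Lokhov and Misra [1] recently showed that moments of bounded order already suffice for the couplings. Their result for the magnetic fields is weaker, because the order it uses grows with the degree of the graph. Since the fields are the simplest terms of the energy, one might expect this to be a defect of the analysis. We ask:

*Are moments of some fixed order computationally sufficient for all the parameters of a bounded-width Ising model? If not, which order is?*

An Ising model on $\underline\sigma\in\{-1,1\}^p$ is a distribution
$$
\mu(\underline\sigma)\propto\exp\Big(\sum_{u<v}\theta^*_{uv}\sigma_u\sigma_v+\sum_u\theta^*_u\sigma_u\Big).
$$
It has *width* at most $\gamma$ if $|\theta_u^*|+\sum_{v\ne u}|\theta^*_{uv}|\le\gamma$ for all $u$. It has *degree* at most $\Delta$ if every spin has at most $\Delta$ nonzero couplings. Throughout, $\gamma$ is fixed.

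Write $\mathsf L(X)=\log X/\log\log X$. Theorem 1 of [1] learns the couplings to accuracy $\epsilon$ from moments of order $(2+o(1))\mathsf L(1/\epsilon)$. Theorem 3 of [1] then learns the fields to constant accuracy, provided that the couplings are known to accuracy $O(1/\Delta)$. We determine how far these orders can be lowered. The following table holds for every $\gamma>1$, up to factors $1+o(1)$, assuming $\mathsf{NP}\neq\mathsf{RP}$.

| Task | Order given by [1] | Optimal order |
|---|---|---|
| Fields to a fixed accuracy $\le 1/4$, degree $\Delta$ | $2\,\mathsf L(\Delta)$ | $\frac14\mathsf L(\Delta)$ |
| Fields to a fixed accuracy $\le 1/4$, any degree | $2\,\mathsf L(p)$, in superpolynomial time | $\frac14\mathsf L(p)$ |
| Couplings to accuracy $\epsilon\to0$ | $2\,\mathsf L(1/\epsilon)$ | $\frac12\mathsf L(1/\epsilon)$ |
| Structure, weakest coupling $\alpha\to0$ | $2\,\mathsf L(1/\alpha)$ | $\frac12\mathsf L(1/\alpha)$ |

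Our main result is the lower bound for the fields (Theorem 1). It separates them from the couplings, which need only bounded order at fixed accuracy. The threshold $1$ on the width cannot be lowered. For $\gamma<1$, Dobrushin's condition gives an efficient sampler, so the likelihood can be maximized from moments of order two.

The constant $1/4$ arises as follows. Suppose a spin has about $\Delta$ weakly coupled, magnetized neighbors. A constant change in its field can be offset by changes of size $1/\Delta$ in its couplings, leaving a typical change of $\Delta^{-1/2}$ in its local energy. We show that the rest of the model can hide a change of size $D^{-2D}e^{-O(D)}$ from every efficient observer of $D$ spins. Conversely, a Padé version of interaction screening detects every change of size $D^{-2D}e^{O(D)}$ (Theorem 2). The threshold is therefore at $D^{2D}\approx\sqrt\Delta$.

### 1.1 Further Related Work

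**Hardness from sufficient statistics.** The closest lower bounds are those of Montanari [2] and of Bresler, Gamarnik and Shah [3]. Both concern the linear terms of the energy. Both give the learner only the sufficient statistics, and demand an output of inverse-polynomial accuracy. Hardness at constant accuracy is suggested as a goal in [3], for the hard-core model. Their reductions use the learner to approximate a partition function. Ours instead produces the moments of a model without knowing its parameters.

**Fields from full samples.** Gaitonde and Mossel [7] point out that their guarantee for the fields loses a polynomial factor relative to the couplings. That loss affects the number of samples. The obstruction found here persists at every inverse-polynomial precision.

**Locally simulatable distributions.** We hide a computation from a few probes by the secret-sharing method of Ishai, Sahai and Wagner [9], combined with Tseitin's parity constraints [17]. Witnesses whose local marginals can be simulated appear in the work of Broadbent and Grilo [10]. Distributions with equal local marginals are studied in [11], and are used against local statistical queries in [12]. Our moment-matching construction inverts a noise operator, as in population recovery [18], and uses a telescoping sum in the style of Smolyak [19].

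**Computation inside Ising models.** Circuits were encoded in Markov random fields by Bogdanov, Mossel and Vadhan [13]. Representing a bit by the phase of a gadget with nearly independent terminals follows Sly [14]. We obtain such gadgets from a theorem of Gheissari and Sinclair [16]. Risteski and Vuong [15] prove cryptographic hardness for a different task, learning to sample, just beyond the spectral threshold.

**Notation:** We write $[p]=\{1,\dots,p\}$ and $m_K=\mathbb E_\mu\prod_{i\in K}\sigma_i$. The constants $c,C$, and those implied by $O(\cdot)$, depend at most on $\gamma$. Distances between distributions are in total variation.

## 2 Learning magnetic fields from moments of limited order

The results come in three parts:

1. A lower bound for the fields (Theorem 1).
2. A matching algorithm for all the parameters (Theorem 2).
3. Lower bounds for the couplings and the structure (Theorem 3).

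### 2.1 Moment tables and the lower bound

We use the input model of [1].

**Definition 1 (Tables and efficient learners).** A *$(D,\tau)$-table* of $\mu$ is an array $S$ with $|S[K]-m_K|\le\tau$ for all $|K|\le D$. A *learner of order $D$* is a randomized algorithm with random access to such an array. It is *efficient* if, for some constant $A$, it runs in time $p^A$ and succeeds with probability at least $2/3$ on every $(D,p^{-A})$-table of every model in the class considered.

The order, degree and accuracy may be constants, or functions of $p$ computable in time polynomial in $p$.

**Theorem 1 (Hardness of learning magnetic fields).** *For every $\gamma>1$ there are $c>0$ and $\Delta_0$ with the following property. Fix $a>0$, and suppose that for all large $p$,*
$$
2\le D\le\log p,\qquad \max\{\Delta_0,4D+2\}\le\Delta\le p^{1-a},\qquad 0<\epsilon\le\min\Big\{\frac14,\ \sqrt\Delta\,\Big(\frac cD\Big)^{2D}\Big\}.
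$$
*Unless $\mathsf{NP}=\mathsf{RP}$, no efficient learner of order $D$ estimates the fields to accuracy $\epsilon$ on models of width at most $\gamma$ and degree at most $\Delta$. Such a learner cannot even find the sign of one designated field whose magnitude is promised to exceed $\epsilon$.*

For each fixed $D$, a large enough constant $\Delta$ allows $\epsilon=1/4$. Hence no fixed order is computationally sufficient for the fields.

**Proof of Theorem 1.** We start from two tree models with opposite fields at the root. We reweight the leaves of the first so that it looks exactly like the second to an observer of $D$ spins. We then implement the weight by a hidden circuit, which switches it off when a given formula is satisfiable. Finally, we reduce the width to $\gamma$.

Put $k=2D+1$. For $N\ge1$, $0<q\le1/2$ and $|b|\le1/8$, define a distribution $P_b$ as follows:

- The root $x_0$ is uniform on $\{-1,1\}$.
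- Given $x_0$, the spins $x_1,\dots,x_N$ are independent with mean $\frac12+bx_0$.
- Given $\underline x$, the *copies* $w_{l,i}$, for $0\le l\le N$ and $i\in[k]$, are independent spins with mean $qx_l$.

The probability $P_b(x_l\mid x_0)$ is $\frac34(1+\frac23bx_0)$ for $x_l=1$, and $\frac14(1-2bx_0)$ for $x_l=-1$. Taking logarithms shows that the law of $\underline x$ is an Ising model on a star. Its couplings are $J(b)$ and its root field is $-NH(b)$, where
$$
J(b)=\tfrac12\big(\operatorname{artanh}2b+\operatorname{artanh}\tfrac{2b}3\big),\qquad H(b)=\tfrac12\big(\operatorname{artanh}2b-\operatorname{artanh}\tfrac{2b}3\big).
$$
The other fields equal $\frac12\log3+\frac14\log\frac{1-4b^2/9}{1-4b^2}$. Both $J$ and $H$ are odd, and
$$
J(b)\ge\tfrac43b,\qquad H(b)\ge\tfrac23b\qquad(b\ge0).\tag{1}
$$
Also $|J|+|H|=\operatorname{artanh}2|b|\le\frac{32}{15}|b|$, and the other fields lie in $(0,0.57)$. So the star has width below $0.9$ whenever $N|b|\le2/5$.

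For a set $W$ of at most $D$ copies, the *view* $V_W$ consists of $x_0$, the spins in $W$, and the spins $x_l$ that they copy. The first lemma is the source of the exponent $2D$ and of the factor $\sqrt\Delta$. It is proved in Appendix A.1.

**Lemma 1 (Exact matching of views).** *Let $|b_0|,|b_1|\le1/8$ satisfy*
$$
|b_1-b_0|\sqrt N\le(q/10)^{2D+2}.\tag{2}
$$
*There is an explicit function $G(\underline w)\in[\frac12,\frac32]$ such that $G(\underline w)P_{b_0}(\underline x,\underline w)$ is a probability distribution under which every view has the same law as under $P_{b_1}$.*

Let $\phi$ be a Boolean formula of length $n$. In the next two lemmas $n$ is large, $D\le n$, $N\le2^{n/2}$ and $1/q=O(n)$. The second lemma is proved in Appendix A.2.

**Lemma 2 (Hidden reweighting).** *In time polynomial in $n$ and $N$ one can construct auxiliary spins $\underline y$ and a sum $Q(\underline w,\underline y)$ of $Nn^{O(1)}$ terms, called checks. Each check is a nonnegative quadratic polynomial, with bounded integer coefficients, in the $\{0,1\}$-encodings of $O(1)$ spins. Each spin occurs in $O(k)$ checks. Each check is assigned at most one copy, and contains no other copy. Let $Z(\underline w)$ be the number of zeros of $Q(\underline w,\cdot)$. Then, uniformly in $\underline w$:*

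1. *For $\Lambda\ge4n$, we have $\sum_{\underline y}e^{-\Lambda Q(\underline w,\underline y)}=(1+O(2^{-n}))Z(\underline w)$.*
2. *Up to a factor $1+O(2^{-n})$, $Z$ is proportional to $G$ if $\phi$ is unsatisfiable, and is constant if $\phi$ is satisfiable.*
3. *Let $\underline y$ be a uniform zero of $Q(\underline w,\cdot)$. The spins of any $D$ checks can be sampled exactly, in polynomial time, given only the copies assigned to those checks.*

Define the *ideal model*
$$
\widetilde\mu_b(\underline x,\underline w,\underline y)\propto P_b(\underline x,\underline w)\,e^{-\Lambda Q(\underline w,\underline y)}.
$$
An *extended view* is a view $V_W$ together with the spins of at most $D$ checks whose assigned copies lie in $W$. The ideal model is an Ising model, but its width is large. The third lemma, proved in Appendix B, reduces it.

**Lemma 3 (Width reduction).** *For every $\gamma>1$ there are integers $C_1,\Delta_0$ such that the following holds with $q=1/(C_1k)$ and some $\Lambda\ge4n$. For every $b$ with $|b|\le1/8$ and $N|b|\le2/5$, there is an Ising model $\mu_b$ on $Nn^{O(1)}$ spins, including $x_0,\dots,x_N$, with these properties.*

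1. *Its width is at most $\gamma$, and its degree is at most $\max\{\Delta_0,N+k\}$.*
2. *The fields on $\underline x$ and the couplings within $\underline x$ are those of the star. The remaining parameters do not depend on $b$, and the remaining nonzero couplings have magnitude at least $q$.*
3. *For every set $K$ of at most $D$ spins and every $\tau>0$, one can compute an extended view and a randomized map, both independent of $b$. The map turns a sample of that view under $\widetilde\mu_b$ into a sample within $\tau+O(2^{-n})$ of the law of $\underline\sigma_K$ under $\mu_b$. All of this takes time polynomial in $n$, $N$ and $1/\tau$.*

Suppose now that an efficient learner exists, with exponent $A$. Given $\phi$, let $p=n^B$ for a large constant $B=B(\gamma,a)$, and set
$$
N=\lceil\Delta/2\rceil,\qquad b_1=-b_0=\frac{8\epsilon}{5N}.
$$
Then $N|b_i|\le2/5$ and $|b_1-b_0|\sqrt N\le5(c/D)^{2D}$. Since $q=1/(C_1(2D+1))$, a small enough $c$ gives (2), and hence also $|b_i|\le1/8$.

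The models $\mu_{b_0}$ and $\mu_{b_1}$ have degree at most $\Delta$. For $B$ large they have at most $p^{1-a}n^{O(1)}\le p$ spins, and we pad them to $p$ spins with isolated ones. Define
$$
b^*=\begin{cases}b_0&\text{if }\phi\text{ is unsatisfiable},\\ b_1&\text{if }\phi\text{ is satisfiable.}\end{cases}
$$
By (1), the field on $x_0$ in $\mu_{b^*}$ has magnitude at least $\frac{16}{15}\epsilon$. It is negative exactly when $\phi$ is satisfiable.

It remains to produce a table of $\mu_{b^*}$ without knowing $b^*$. By parts 1 and 2 of Lemma 2, the law of $(\underline x,\underline w)$ under $\widetilde\mu_{b^*}$ is within $O(2^{-n})$ of $GP_{b_0}$ in the unsatisfiable case, and of $P_{b_1}$ in the satisfiable case. By Lemma 1, these two distributions have the same views. By part 1 of Lemma 2, the conditional law of $\underline y$ is within $O(2^{-n})$ of a uniform zero of $Q(\underline w,\cdot)$.

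In both cases, therefore, we can sample any extended view to within $O(2^{-n})$. We draw $V_W$ from the tree $P_{b_1}$ and apply part 3 of Lemma 2. Lemma 3 then samples any $D$ spins of $\mu_{b^*}$ to within $p^{-A}/4$, in polynomial time.

Let $S[K]$ be the average of $\prod_{i\in K}\sigma_i$ over $p^{2A+1}$ such samples. By Hoeffding's inequality and a union bound over at most $(ep)^D$ sets, $S$ is a $(D,p^{-A})$-table of $\mu_{b^*}$ with probability $1-o(1)$. We generate each entry when the learner first asks for it. The sign of its estimate decides whether $\phi$ is satisfiable, with probability at least $2/3-o(1)$. Thus $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. ∎

### 2.2 Interaction screening with a Padé polynomial

Fix a spin $u$, and let $\underline\chi$ be $\underline\sigma$ with its $u$-th coordinate replaced by $1$. We store the local parameters in a vector $\underline\theta\in\mathbb R^p$, with the field in coordinate $u$ and the coupling to $v$ in coordinate $v$. Interaction screening [5] minimizes $\mathbb E\,e^{-\sigma_u\langle\underline\theta,\underline\chi\rangle}$, and [1] replaces the exponential in its gradient by a Taylor polynomial.

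However, the gradient vanishes at $\underline\theta^*$ whenever $e^{-t}$ is replaced by a function $f$ for which $e^tf(t)$ is even. A polynomial of degree $d$ can meet this weaker requirement to order $2d$. We use
$$
f_d(t)=\sum_{j=0}^dc_j\frac{(-t)^j}{j!},\qquad c_j=\prod_{i=0}^{j-1}\frac{2d-2i}{2d-i}\in[0,1].
$$
The ratio $f_d(-t)/f_d(t)$ is the diagonal Padé approximant of $e^{2t}$.

> **Algorithm 1: Padé screening with sampled moments**
>
> **Input:** A $(D,\tau)$-table $S$ with entries clipped to $[-1,1]$, bounds $\gamma$ and $\Delta$, confidence $\delta$.
>
> Set $d=D-2$, $T=\lceil(p+8\log(p/\delta))/\tau^2\rceil$ and $\eta=2\gamma e^{-\gamma}/\sqrt{pT}$. For each $u\in[p]$:
>
> 1. Start at $\underline\theta^{(1)}=0$. For $t=1,\dots,T$, writing $\underline\theta=\underline\theta^{(t)}$:
>    - Draw $j\in\{0,\dots,d\}$ with probability $c_j\|\underline\theta\|_1^j/(j!\,Y)$, where $Y\le e^\gamma$ is the normalizer.
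>    - Draw $v_1,\dots,v_j$ independently, with probabilities proportional to $|\theta_v|$.
>    - For each $v$, set $g^{(t)}_v=(-1)^{j+1}Y\prod_i\operatorname{sign}(\theta_{v_i})\,S[K_v]$. Here $K_v$ is the set of spins with odd exponent in $\sigma_u^{j+1}\chi_v\chi_{v_1}\cdots\chi_{v_j}$.
>    - Let $\underline\theta^{(t+1)}$ be the Euclidean projection of $\underline\theta-\eta\underline g^{(t)}$ onto the $\ell_1$ ball of radius $\gamma$.
> 2. Let $\bar{\underline\theta}$ be the average of $\underline\theta^{(1)},\dots,\underline\theta^{(T)}$.
> 3. Set $\hat\theta_{uv}=\bar\theta_v$ for the $\Delta$ indices $v\ne u$ with the largest $|\bar\theta_v|$, and $\hat\theta_{uv}=0$ for the others.
> 4. Set $\hat\theta_u=\bar\theta_u+\sum_{v\ne u}(\bar\theta_v-\hat\theta_{uv})S[\{v\}]$.

**Theorem 2 (Learning all the parameters).** *For every $\gamma>0$ there are $C$ and $D_0$ such that the following holds for $D\ge D_0$, $\Delta\ge1$ and $0<\tau\le1$. Put $\varepsilon=(C/D)^{2D}+C\sqrt\tau$. On a $(D,\tau)$-table of a model of width at most $\gamma$ and degree at most $\Delta$, Algorithm 1 returns, with probability at least $1-\delta$, estimates with*
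$$
\max_{u\ne v}|\hat\theta_{uv}-\theta^*_{uv}|\le\varepsilon,\qquad\max_u|\hat\theta_u-\theta^*_u|\le\sqrt\Delta\,\varepsilon .
$$
*Its running time is polynomial in $p$, $D$, $1/\tau$ and $\log(1/\delta)$.*

The algorithm needs neither the graph nor a lower bound on the couplings. Because it samples the table, it runs in polynomial time even when $D$ grows with $p$.

**Corollary 1.** *Fix $\gamma>1$ and $0<\epsilon\le1/4$, and assume $\mathsf{NP}\ne\mathsf{RP}$. The least order of an efficient learner that estimates the fields to accuracy $\epsilon$, at width $\gamma$ and degree $\Delta$, is*
$$
\Big(\frac14+o(1)\Big)\frac{\log\Delta}{\log\log\Delta}\qquad(\Delta\to\infty).
$$
*Without a degree bound, for every fixed $a\in(0,1/4)$, order $(\frac14+a)\mathsf L(p)$ suffices and order $(\frac14-a)\mathsf L(p)$ does not.*

*Proof.* For every constant $C'>0$, the solution of $(D/C')^{2D}=X$ is $D=(\frac12+o(1))\mathsf L(X)$. Apply Theorems 1 and 2 with $X=\Theta(\sqrt\Delta/\epsilon)$, taking $\tau=\Theta(\epsilon^2/\Delta)$ in the latter. For the last statement, take $\Delta=p-1$ in Theorem 2 and $\Delta=\lfloor p^{1-a}\rfloor$ in Theorem 1. ∎

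**Proof of Theorem 2.** We use two lemmas, both proved in Appendix C.

**Lemma 4 (Padé screening).** *For $d\ge d_0(\gamma)$ and $|t|\le\gamma$,*
$$
-f_d'(t)\ge\frac{e^{-\gamma}}2,\qquad\left|\frac{e^tf_d(t)-e^{-t}f_d(-t)}{2\cosh t}\right|\le\varepsilon_{poly}:=\frac{\gamma^{2d+1}}{(2d)!}.
$$

**Lemma 5 (Variance of linear forms).** *In a model of width at most $\gamma$, every $\underline z\in\mathbb R^p$ satisfies $\operatorname{Var}\langle\underline z,\underline\sigma\rangle\ge\frac{e^{-4\gamma}}{1+\gamma}\|\underline z\|_2^2$.*

Let $D_0=d_0+2$, and let $F$ be an antiderivative of $-f_d$. By Lemma 4, the loss $\mathcal L(\underline\theta)=\mathbb E\,F(\sigma_u\langle\underline\theta,\underline\chi\rangle)$ is convex on the $\ell_1$ ball of radius $\gamma$. Its gradient is
$$
\nabla\mathcal L(\underline\theta)=-\mathbb E\big[\sigma_u\underline\chi\,f_d(\sigma_u\langle\underline\theta,\underline\chi\rangle)\big].
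$$
Expanding $f_d$ shows that, given the past, $\underline g^{(t)}$ has mean within $e^\gamma\tau$ of $\nabla\mathcal L(\underline\theta^{(t)})$ in each coordinate. Moreover $\|\underline g^{(t)}\|_\infty\le e^\gamma$ and $|K_v|\le D$.

The usual telescoping bound for projected gradient steps gives
$$
\frac1T\sum_t\langle\underline g^{(t)},\underline\theta^{(t)}-\underline\theta^*\rangle\le\frac{2\gamma^2}{\eta T}+\frac{\eta pe^{2\gamma}}2\le2\gamma e^\gamma\tau .
$$
Replacing each $\underline g^{(t)}$ by its conditional mean adds martingale differences bounded by $4\gamma e^\gamma$. By Azuma's inequality, their average is at most $2\gamma e^\gamma\tau$ with probability at least $1-\delta/p$. The bias adds another $2\gamma e^\gamma\tau$. By convexity, with probability at least $1-\delta$, every $u$ satisfies
$$
\mathcal L(\bar{\underline\theta})-\mathcal L(\underline\theta^*)\le6\gamma e^\gamma\tau .\tag{3}
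$$

Let $\mathcal E=\big(\mathbb E\langle\bar{\underline\theta}-\underline\theta^*,\underline\chi\rangle^2\big)^{1/2}$ and $h=\langle\underline\theta^*,\underline\chi\rangle$. The conditional mean of $\sigma_uf_d(\sigma_uh)$, given the other spins, is the quotient in Lemma 4 at $t=h$. Taylor's theorem and both bounds of that lemma give
$$
\mathcal L(\bar{\underline\theta})-\mathcal L(\underline\theta^*)\ge-\varepsilon_{poly}\,\mathcal E+\tfrac14e^{-\gamma}\mathcal E^2 .
$$
Together with (3), this yields $\mathcal E\le4e^\gamma\varepsilon_{poly}+5e^\gamma\sqrt{\gamma\tau}$.

By Lemma 5, the couplings in $\bar{\underline\theta}$ have $\ell_2$ error $O(\mathcal E)$. Step 3 takes the nearest $\Delta$-sparse vector, so it at most doubles this error. The resulting error vector has at most $2\Delta$ nonzero entries, so its $\ell_1$ norm is $O(\sqrt\Delta\,\mathcal E)$. Finally,
$$
\hat\theta_u-\theta^*_u=\mathbb E\langle\bar{\underline\theta}-\underline\theta^*,\underline\chi\rangle-\sum_{v\ne u}(\hat\theta_{uv}-\theta^*_{uv})m_{\{v\}}+\sum_{v\ne u}(\bar\theta_v-\hat\theta_{uv})\big(S[\{v\}]-m_{\{v\}}\big).
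$$
The three terms have magnitude at most $\mathcal E$, $O(\sqrt\Delta\,\mathcal E)$ and $\gamma\tau$. Since $\varepsilon_{poly}=\gamma^{2D-3}/(2D-4)!\le(O(1)/D)^{2D}$, the theorem follows. ∎

### 2.3 Coupling and structure learning

The same construction with $N=1$ shows that the bound on the couplings in Theorem 2 is also optimal, up to the value of $C$.

**Theorem 3 (Couplings and structure).** *For every $\gamma>1$ there is $c>0$ such that the following holds for every fixed $D\ge2$, unless $\mathsf{NP}=\mathsf{RP}$. On models of width at most $\gamma$, no efficient learner of order $D$ estimates the couplings to accuracy $(c/D)^{2D}$. Nor does one recover the graph when all nonzero couplings have magnitude at least $(c/D)^{2D}$.*

*Proof.* Run the reduction of Theorem 1 with $N=1$, $b_0=0$ and $b_1=(q/10)^{2D+2}$. By (1), the coupling between $x_0$ and $x_1$ is zero if $\phi$ is unsatisfiable, and at least $\frac43b_1$ otherwise. All other nonzero couplings have magnitude at least $q\ge b_1$. Choose $c$ so that $(c/D)^{2D}\le b_1/2$ for all $D$. ∎

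Theorems 2 and 3, with thresholding at $\alpha/2$ for the structure, give the last two rows of the table in Section 1.

### 2.4 Stronger priors and other observation models

The two models in the proof of Theorem 1 have the same graph. They differ only in the signs of the root field and of $N$ couplings of size $O(1/\Delta)$. The reduction can compute this graph, and can compute both parameter vectors to any inverse-polynomial accuracy. Theorem 1 therefore holds even when the learner is given the two candidates and only has to choose between them.

The reduction produces samples of any $D$ spins. The lower bounds thus also cover the separate-datasets model of [1], even when the learner adaptively chooses which $D$ spins of the next sample to see. They do not address algorithms that exploit a table being the exact empirical table of one shared dataset.

When $D$ grows with $p$, a learner that reads the whole table takes time $p^{O(D)}$. The same reduction excludes such learners unless satisfiability has a randomized quasi-polynomial algorithm.

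## 3 Conclusion

Above width one, moments of bounded order are computationally sufficient for the couplings of an Ising model but, unless $\mathsf{NP}=\mathsf{RP}$, not for its fields. The dependence on the degree in [1] cannot be removed. The order used there can be divided asymptotically by eight for the fields and by four for the couplings and the structure, and by no more. Our two bounds on the error at order $D$ differ by a factor $e^{O(D)}$. Closing this gap remains open, as does the case of moments known to exponentially small error.

## A Technical Lemmas

### A.1 Proof of Lemma 1

Expectations in this proof are under $P_{b_0}$. For $s=\pm1$, put
$$
\bar x_s=\tfrac12+b_0s,\qquad\zeta_s=\frac{(b_1-b_0)s}{1-\bar x_s^2},\qquad\text{so that }|\zeta_s|\le2|b_1-b_0|.
$$
Fix $W$. Let $d_l$ be the number of copies of $x_l$ in $W$, and let $\Gamma=\{l\ge1:d_l>0\}$. For $x=\pm1$ we have $x/(1+x\bar x_s)=(x-\bar x_s)/(1-\bar x_s^2)$. Hence the likelihood ratio of the view $V_W$ under $P_{b_1}$ relative to $P_{b_0}$ is
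$$
\prod_{l\in\Gamma}\big(1+\zeta_{x_0}(x_l-\bar x_{x_0})\big).\tag{4}
$$
We construct a single function $G$, independent of $W$, for which $\mathbb E[G\mid V_W]$ equals (4). Taking $W=\emptyset$ then also gives $\mathbb EG=1$.

**Imitating one spin.** For $0\le j\le D$, let $M_j$ be the multilinear extension of the majority of the first $2j+1$ of $k$ spins. Define
$$
g_l(z)=M_0(\underline w_l/q)+\sum_{j=1}^Dz^j\,(M_j-M_{j-1})(\underline w_l/q).
$$
The formula $M_j(\underline t)=\sum_{\underline s}\operatorname{Maj}(\underline s)\prod_{i\le 2j+1}\frac{1+s_it_i}2$ gives $|M_j(\underline w_l/q)|\le q^{-2j-1}$. Therefore
$$
|g_l(z)|\le3/q\qquad\text{for }0\le z\le q^2/2.\tag{5}
$$

Let $\bar g_l(z)=\mathbb E[g_l(z)\mid\underline x,\underline w_W]$. By multilinearity, it is obtained by replacing each unobserved $w_{l,i}/q$ by $x_l$. If $j\ge d_l$, at least $j+1$ arguments of $M_j$ then equal $x_l$. As a polynomial in the remaining arguments, $M_j$ is multilinear and constant on the cube, so it is identically $x_l$. Thus
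$$
\deg\bar g_l\le d_l,\qquad\bar g_l(1)=x_l.\tag{6}
$$

**Imitating all spins together.** For real $z$ and complex $t$, set
$$
\Phi_s(z,t)=\frac{1+sg_0(z)}2\Big(\prod_{l=1}^N\big(1+t(g_l(z)-\bar x_s)\big)-1\Big).
$$
Given $\underline x$ and $\underline w_W$, the vectors $\underline w_l$ are independent. The conditional mean of $\Phi_s$ is therefore obtained by replacing each $g_l$ by $\bar g_l$. By (6), it is a polynomial in $z$ of degree at most $\sum_ld_l\le D$.

Let $z_i=iq^2/(2D)$ for $0\le i\le D$, and let $\lambda_i$ be the $i$-th Lagrange basis polynomial of these nodes, evaluated at $1$. Put $\Psi_s(t)=\sum_i\lambda_i\Phi_s(z_i,t)$. By (6),
$$
\mathbb E[\Psi_s(t)\mid\underline x,\underline w_W]=\mathbf 1[x_0=s]\Big(\prod_{l=1}^N\big(1+t(x_l-\bar x_s)\big)-1\Big).
$$
Given $V_W$, the spins $x_l$ with $l\ge1$ and $l\notin\Gamma$ are independent with mean $\bar x_{x_0}$. Averaging over them gives
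$$
\mathbb E[\Psi_s(t)\mid V_W]=\mathbf 1[x_0=s]\Big(\prod_{l\in\Gamma}\big(1+t(x_l-\bar x_s)\big)-1\Big).\tag{7}
$$

**Keeping the weight positive.** Setting $t=\zeta_s$ would give the right conditional mean, but $\Psi_s(\zeta_s)$ can be large on atypical $\underline w$. We instead interpolate from imaginary values of $t$, where the long product is bounded for every $\underline w$.

Let $\omega=q/(4D\sqrt N)$, let $t_j=\mathrm ij\omega$ for $1\le j\le D$, and let $\ell_j$ be the Lagrange basis of these nodes. Define
$$
G=1+\operatorname{Re}\sum_{s=\pm1}\sum_{j=1}^D\frac{\zeta_s}{t_j}\,\ell_j(\zeta_s)\,\Psi_s(t_j).\tag{8}
$$
The right side of (7), divided by $t$, is a polynomial of degree at most $D-1$. So the interpolation is exact, and $\mathbb E[G\mid V_W]$ equals (4).

It remains to bound $G$. The numbers $g_l(z_i)-\bar x_s$ are real, with magnitude at most $4/q$ by (5). Hence
$$
\big|1+t_j(g_l(z_i)-\bar x_s)\big|^2\le1+1/N.\tag{9}
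$$
Any product of at most $N$ such factors has modulus below $2$, so $|\Phi_s(z_i,t_j)|\le6/q$. The first set of interpolation weights satisfies
$$
\sum_i|\lambda_i|\le\Big(\frac{2D}{q^2}\Big)^D\sum_i\frac1{i!(D-i)!}\le\Big(\frac{4e}{q^2}\Big)^D.
$$
Condition (2) gives $|\zeta_s|\le\omega$, so the second set satisfies
$$
|\ell_j(\zeta_s)|\le\prod_{j'\ne j}\frac{2j'}{|j-j'|}=2^{D-1}\binom Dj .
$$
Combining these bounds and using (2),
$$
|G-1|\le48D(16e)^D\,\frac{|b_1-b_0|\sqrt N}{q^{2D+2}}\le0.48\,D\,(0.44)^D<\frac12 .\qquad∎
$$

### A.2 Proof of Lemma 2

**The circuit.** An integer $\widetilde G(\underline w)$ within $1$ of $2^nG(\underline w)$ can be computed by a circuit of size $Nn^{O(1)}$. Indeed, $M_j(\underline w_l/q)$ depends only on the number of positive arguments. Formula (8) combines $O(D^2)$ products of $N$ factors, with coefficients of size $2^{O(n\log n)}$. By (9), all partial products are bounded, so fixed-point arithmetic with $O(n^2)$ bits suffices.

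Regard $\phi$ as a function of $\underline z\in\{0,1\}^n$, and let $r\in\{0,\dots,2^{2n}-1\}$ be a further input. Build a NAND circuit of size $Nn^{O(1)}$ and bounded fan-out, which reads all its inputs and accepts $(\underline w,\underline z,r)$ exactly when
$$
\phi(\underline z)=1\qquad\text{or}\qquad\big(\underline z=0\text{ and }r<\widetilde G(\underline w)\big).
$$
Let $\mathrm{acc}(\underline w)\ge1$ count the accepted pairs $(\underline z,r)$. If $\phi$ is unsatisfiable, then $\mathrm{acc}=\widetilde G$. If $\phi$ has $m\ge1$ satisfying assignments, then $\mathrm{acc}=m2^{2n}+O(2^n)$.

Introduce a variable over $\mathbb F_2$ for each input and each gate. Acceptance is described by three kinds of equations:

- $\xi'\xi''+\xi=1$ for each gate;
- $\xi=1$ for the output;
- $\xi=t$ for each input belonging to $\underline w$, where $t$ is the bit encoding that copy.

Even if the right sides are changed arbitrarily, this system has at most $2^{3n}$ solutions, because $(\underline z,r)$ determines all the variables.

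**The checks.** Replace every variable $\xi$ by $k$ shares $\xi_1,\dots,\xi_k$ with sum $\xi$. An equation with right side $t$ becomes $\sum_{i,j\in[k]}T_{ij}=0$, where
$$
T_{ij}=\xi'_i\xi''_j+\mathbf 1[i=j]\,\xi_i+\mathbf 1[i=j=1]\,t .
$$
For linear equations, both factors of the product are taken to be $0$.

Give each equation its own $k\times k$ grid graph, with a new bit on every edge. At the vertex $(i,j)$, require the incident edge bits to sum to $T_{ij}$. The grid is connected, so these constraints have $2^{(k-1)^2}$ solutions in the edge bits if $\sum T_{ij}=0$, and none otherwise.

Each vertex constraint says that $XY+\Sigma$ is even, where $X,Y$ are bits and $\Sigma$ is an integer sum of at most six bits. Using three private bits $U,U',U''$, we define its check to be
$$
(XY-2XU-2YU+3U)+(U+\Sigma-2U'-4U'')^2 .
$$
The first bracket is nonnegative, and vanishes exactly when $U=XY$. So the check vanishes for exactly one choice of the private bits if the constraint holds, and for none otherwise.

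The spins $\underline y$ encode the shares, the edge bits and the private bits. A check is assigned the copy on the right side of its equation, if there is one. The size bounds follow from the bounded fan-out.

**Parts 1 and 2.** Every solution of the equations extends to the same number $Z_0$ of zeros of $Q$. Hence $Z=Z_0\cdot\mathrm{acc}$, which proves part 2.

Prescribing which vertex constraints fail only changes the right sides of the equations. Each such pattern is therefore produced by at most $2^{3n}Z_0$ choices of shares and edge bits. If exactly the checks in a set $\mathcal F$ are positive, there are at most $2^{|\mathcal F|}$ possible patterns, and at most $8^{|\mathcal F|}$ choices of the private bits. There are at most $2^n$ checks, so the total weight of configurations with $Q>0$ is at most
$$
2^{3n}Z_0\big((1+16e^{-\Lambda})^{2^n}-1\big)=O(2^{-n})\,Z_0 .
$$
Since $Z\ge Z_0$, this proves part 1.

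**Part 3.** A uniform zero is generated in three steps. Choose a uniform accepted input. Share each variable uniformly and independently. Then solve each grid uniformly and independently.

Let $I\subseteq[k]$ consist of the row and column indices of the chosen checks. Since $|I|\le2D<k$, the shares with indices in $I$ are independent uniform bits, whatever $\underline w$ is. We sample them directly.

Consider a grid containing a chosen check. We know the right side of its equation, and so we know $T_{ij}$ on $I\times I$. The rows and columns with indices outside $I$ form a connected subgraph $\mathcal H$. It contains every vertex outside $I\times I$, and no edge incident to a chosen check.

Let $T'$ agree with $T$ on $I\times I$ and vanish elsewhere, except at one fixed vertex of $\mathcal H$, where it is chosen to make $\sum T'_{ij}=0$. Then $T+T'$ is the indicator of an even number of vertices of $\mathcal H$. Since $\mathcal H$ is connected, these are the odd-degree vertices of some set of edges of $\mathcal H$. Flipping those edges is a bijection between the solutions for $T$ and the solutions for $T'$, and it preserves every edge bit in a chosen check.

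We may therefore sample a uniform solution for $T'$, by linear algebra, and read off those edge bits. The private bits are then determined. ∎

## B Proof of Lemma 3

We replace each spin of $(\underline w,\underline y)$ by a ferromagnetic torus, whose phase plays the role of that spin.

### B.1 Facts about the torus

Let $\pi$ be the zero-field Ising model with nearest-neighbor coupling $\beta$ on $(\mathbb Z/L\mathbb Z)^\nu$, where $L$ is even and $\nu\ge2$. Let $\beta_c(\nu)$ be the critical coupling, $M=\sum_v\sigma_v$ the magnetization, and $B_R(v)$ the $\ell_\infty$ ball of radius $R$. Write $\pi_U$ for $\pi$ conditioned on all spins outside $U$ being $+1$. We use four published results.

- **(F1)** $\limsup_{\nu\to\infty}2\nu\beta_c(\nu)\le1$. This follows from the infrared bound [21].
- **(F2)** For $\beta>\beta_c(\nu)$ there are $\rho_0\in(0,1/2)$ and $C$ with $\pi(|M|\le2\rho_0L^\nu)\le Ce^{-L/C}$. See [22, 23] and [16, Eq. (2.1)].
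- **(F3)** For $\beta>\beta_c(\nu)$ there is $C$ such that, for all $v$ and $R<L/2$,
$$|\pi_{B_R(v)}(\sigma_v=1)-\pi(\sigma_v=1\mid M\ge0)|\le Ce^{-R/C}.$$
This is weak spatial mixing within a phase [16, Theorem 1.4].
- **(F4)** For fixed $\nu$ and $\beta>0$, one can sample $\pi$ to within $\delta$ in time polynomial in $L$ and $\log(1/\delta)$ [24].

By (F1), we can fix $\nu$ and rationals $\beta>\beta_c(\nu)$ and $\kappa>0$ with $2\nu\beta+\kappa\le\gamma$.

The *phase* of a torus is the sign of $M$, with ties broken by a fair coin. Let $\pi^\pm$ be the law given the phase. By (F2), statement (F3) remains true with $\pi^+$ in place of $\pi(\cdot\mid M\ge0)$. By symmetry, every spin has mean $\pm\rho$ under $\pi^\pm$, where $\rho=\mathbb E|M|/L^\nu$. For large $L$, (F2) gives $\rho\ge\rho_0$.

**Lemma 6 (Factorization within a phase).** *There is an integer $C_2$ with the following property. Let $A$ be a union of sets $A_i$ at pairwise $\ell_\infty$ distance greater than $2R+1$. If $R\ge C_2(|A|+n)$ and $|A|(2R+1)^\nu\le\rho_0L^\nu$, then every pattern $\underline\sigma_A$ satisfies*
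$$
\pi^\pm(\underline\sigma_A)=(1+O(4^{-n}))\prod_i\pi^\pm(\underline\sigma_{A_i}).
$$

*Proof.* By symmetry it suffices to treat $\pi^+$. Let $U=\bigcup_{v\in A}B_R(v)$. Draw $\underline\sigma\sim\pi^+$, and resample its spins in $U$ from $\pi(\cdot\mid\underline\sigma_{U^c})$ to obtain $\underline\sigma'$. If $|M|>2|U|$, the spins outside $U$ determine the phase, so the conditional laws under $\pi^+$ and $\pi$ agree. By (F2), the law of $\underline\sigma'$ is within $O(e^{-L/C})$ of $\pi^+$.

By monotonicity in the boundary condition, we can couple $\underline\sigma'\le\underline\sigma''$ with $\underline\sigma''\sim\pi_U$. For $v\in A$, monotonicity and (F3) give
$$
\mathbb P(\sigma'_v\ne\sigma''_v)\le\pi_{B_R(v)}(\sigma_v=1)-\mathbb P(\sigma'_v=1)=O(e^{-R/C}).
$$
So $\pi^+$ and $\pi_U$ are within $O(|A|e^{-R/C})$ on $A$.

Under $\pi_U$, every pattern on $A$ has probability at least $(1+e^{2\gamma})^{-|A|}$. For $C_2$ large, the two measures therefore agree up to a factor $1+O(4^{-n}/|A|)$ on every pattern on $A$, and on every pattern on each $A_i$. No edge joins the balls around different sets $A_i$, so these sets are independent under $\pi_U$. The claim follows. ∎

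### B.2 The model

Choose $C_1$ so large that $q=1/(C_1k)$ satisfies, for all $k$,
$$
q\le\min\{\beta,\kappa,\rho_0/2\},\qquad k\operatorname{artanh}(q/\rho_0)\le\min\{\kappa,0.1\}.
$$
In the spin variables, $-4$ times a check is a constant plus a sum of $O(1)$ signed monomials $\pm s$ or $\pm ss'$. List each of them $m=\lceil n/(\rho_0^2\tanh\kappa)\rceil$ times. Each spin $s$ of $(\underline w,\underline y)$ occurs in fewer than $P$ listed monomials, for some $P=O(n^2)$.

Put $R=C_2(P+D+n)$, and let $L$ be the least even integer above $(P+D)(D+2)(2R+1)/\rho_0$. Replace each such spin $s$ by a torus $\mathbb T_s$ with coupling $\beta$. Mark $P$ sites of $\mathbb T_s$, called *ports*, at pairwise distance at least $(D+2)(2R+1)$.

Keep the star on $\underline x$, and add the following *links*, using each port at most once:

- For a listed monomial $\pm ss'$, add a coupling $\pm\kappa$ between a port of $\mathbb T_s$ and a port of $\mathbb T_{s'}$.
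- For a listed monomial $\pm s$, add a field $\pm\operatorname{artanh}(\rho\tanh\kappa)$ on a port of $\mathbb T_s$.
- For a copy $w_{l,i}$, add a coupling $\operatorname{artanh}(q/\rho)$ between $x_l$ and a port of $\mathbb T_{w_{l,i}}$.

This defines $\mu_b$, on $Nn^{O(1)}$ spins. A torus site has width at most $2\nu\beta+\kappa\le\gamma$ and degree at most $\Delta_0=2\nu+1$. A spin $x_l$ has width at most $0.9+0.1<\gamma$ and degree at most $N+k$. Parts 1 and 2 of Lemma 3 follow.

### B.3 Sampling a set of spins

Fix $K$ with $|K|\le D$. In each torus, let $A$ consist of the ports and the sites of $K$. Join two sites of $A$ when their distance is at most $2R+1$, and call the resulting components *clusters*. A chain through at most $D$ sites of $K$ spans distance at most $(D+1)(2R+1)$. So each cluster contains at most one port.

Consider the joint law of $\underline x$, the phases, and the spins in the sets $A$. It is proportional to the product of the star weight, the link weights, and one factor $\pi^{s}(\underline\sigma_A)$ for each torus, where $s$ now denotes its phase. Apply Lemma 6 to the clusters of every torus. There are fewer than $2^n$ tori, so this changes the joint law by $O(2^{-n})$. We work with the resulting factorized law.

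Before the links are included, the ports of $\mathbb T_s$ are independent given the phase, with mean $\rho s$. Summing over the ports, the three kinds of links contribute factors proportional to
$$
1\pm\rho^2\tanh(\kappa)\,ss',\qquad1\pm\rho^2\tanh(\kappa)\,s,\qquad1+qx_lw_{l,i}.
$$
Hence $\underline x$ and the phases have exactly the ideal law $\widetilde\mu_b$, with
$$
\Lambda=4m\operatorname{artanh}(\rho^2\tanh\kappa)\ge4n .
$$

Given these ideal spins, the ports of different links are independent. The law of the ports of a link depends only on the one or two ideal spins that the link involves. Given also the ports, the clusters are independent. Each has the law $\pi^s$, conditioned on its port if it has one.

To sample a site of $K$ in a torus, we therefore need the phase of that torus and the ideal spins of at most one link attached to it. These spins either lie in a single check, or belong to a single pair $(x_l,w_{l,i})$. A site $x_l\in K$ is covered by any one copy of $x_l$. Each site of $K$ thus uses at most one check and at most one copy, so a single extended view suffices for all of $K$.

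None of these conditional laws depends on $b$. The laws of the ports are explicit Lipschitz functions of $\rho$, which we estimate by sampling with (F4). We draw the clusters by (F4) and rejection. This is efficient because the phase is uniform and, as in the proof of Lemma 6, each value of a port has probability bounded away from zero under $\pi^\pm$. The total sampling error can be made at most $\tau$ in time polynomial in $n$, $N$ and $1/\tau$. This proves part 3. ∎

## C Curvature bounds

### C.1 Proof of Lemma 4

Set $c_j=0$ for $j>d$. Then $-f_d'(t)=\sum_{j\ge0}c_{j+1}(-t)^j/j!$. Each $c_j$ lies in $[0,1]$ and tends to $1$ as $d\to\infty$. By dominated convergence, $-f_d'(t)\to e^{-t}$ uniformly on $[-\gamma,\gamma]$. This gives the first bound.

The classical remainder formula for the diagonal Padé approximant of the exponential [20] reads
$$
e^{2t}f_d(t)-f_d(-t)=\frac{(-1)^d(2t)^{2d+1}}{(2d)!}\int_0^1s^d(1-s)^de^{2ts}\,ds .
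$$
Multiply by $e^{-t}$ and symmetrize under $s\mapsto1-s$. The integral becomes
$$
\int_0^1s^d(1-s)^d\cosh\big(t(2s-1)\big)\,ds\le4^{-d}\cosh t .
$$
Dividing by $2\cosh t$ gives the second bound. ∎

### C.2 Proof of Lemma 5

Bounds of this kind appear in [8]. We include a short proof.

Let $h_v=\theta^*_v+\sum_{v'\ne v}\theta^*_{vv'}\sigma_{v'}$ and $\psi_v=\sigma_v-\tanh h_v$. Given the other spins, $\psi_v$ has mean zero, and both $\psi_v\sigma_v$ and $\psi_v^2$ have mean $\operatorname{sech}^2h_v\in[e^{-2\gamma},1]$. Hence
$$
\operatorname{Cov}\big(\langle\underline z,\underline\sigma\rangle,\langle\underline z,\underline\psi\rangle\big)=\sum_vz_v^2\,\mathbb E\operatorname{sech}^2h_v\ge e^{-2\gamma}\|\underline z\|_2^2 .
$$

For $v'\ne v$, write $\psi_{v'}=X+Y\sigma_v$, where $X$ and $Y$ are functions of the spins other than $\sigma_v$. Since $\tanh$ is $1$-Lipschitz, $|Y|\le|\theta^*_{vv'}|$. Therefore
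$$
|\mathbb E\,\psi_v\psi_{v'}|=|\mathbb E\,Y\operatorname{sech}^2h_v|\le|\theta^*_{vv'}|.
$$
The covariance matrix of $\underline\psi$ thus has absolute row sums at most $1+\gamma$, so $\operatorname{Var}\langle\underline z,\underline\psi\rangle\le(1+\gamma)\|\underline z\|_2^2$. The Cauchy–Schwarz inequality completes the proof. ∎
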